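\documentclass{amsart}
\usepackage{amsmath, amsthm, amsfonts, enumerate, url}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title[The IRV Reinforcement Paradox with Many Candidates]{The Instant Runoff Reinforcement Paradox with Any Number of Candidates: Conditions for Two-Choice Ballots and Hardness for Longer Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under instant runoff voting (IRV), the ballots of an election can sometimes be divided into sub-elections that are all won by the same losing candidate. McCune and Wilson gave conditions for this \emph{reinforcement paradox} with three candidates and two sub-elections. We allow any number $m$ of candidates and any number of sub-elections. When each ballot ranks at most two candidates, a setting which contains every three-candidate election, we give explicit linear inequalities that are necessary and sufficient in the limit of large electorates. In a finite electorate they are necessary, and they are sufficient with a margin of $m^4$ ballots. For three candidates and winners that do not depend on tie-breaking, we obtain exact conditions for each number $k\ge2$ of sub-elections, correcting boundary cases of the known conditions for $k=2$. Finally, when $m$ is part of the input, the question becomes NP-hard if ballots may rank three candidates or are complete, if exactly two sub-elections are required, or if an exact answer is required in a finite electorate.
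\end{abstract}

\maketitle

\section{Introduction}

Instant runoff voting (IRV) can reject a candidate who wins in every part of the electorate. This outcome is called a \emph{reinforcement paradox}, or a multiple districts paradox \cite{FB83}, and a theorem of Young \cite{Y75} shows that essentially only scoring rules avoid it. McCune and Wilson \cite{MW25} asked which elections admit a partition that displays the paradox, and gave linear conditions for three candidates and two sub-elections. In this article we extend their conditions to any number of candidates and sub-elections, for ballots which rank at most two candidates. A third choice is never counted in a three-candidate election, so this setting includes both their complete and their partial ballot cases.

Our main result, Proposition \ref{main}, compares the number $T$ of ballots that rank a given candidate with an explicit threshold $\theta$. For ballots of any length, the candidate can win all of $k$ sub-elections only if $T\ge\theta+k$. For $m$ candidates and ballots of length at most two, the candidate wins every part of some partition whenever $T\ge\theta+m^4$. For such ballots, then, $T>\theta$ is necessary and sufficient in the limit of large electorates. With three candidates we close the gap for every $k\ge 2$ (Proposition \ref{three}). The main result has three qualifications: ballots are short, the number of sub-elections is not prescribed, and there is an additive margin. We prove that removing any one of them gives an NP-hard problem when $m$ is part of the input (Proposition \ref{hard}).

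Three lines of earlier work are relevant. The first describes the profiles that are susceptible to an IRV paradox, a program advocated by Felsenthal \cite{F19}. Three-candidate conditions are known for monotonicity paradoxes \cite{LCB96,Mi17} and no-show paradoxes \cite{GS24}. For the reinforcement paradox, Courtin et al.\ \cite{CMMS10} and Plassmann and Tideman \cite{PT14} estimate frequencies by merging random elections, and Brandt et al.\ \cite{BMS22} find minimal examples. The closest work to ours is \cite{MW25}, whose conclusion suggests studying more than two sub-elections. More recently, McCune and Voli\'c \cite{MV26} defined the paradox using two or more groups of voters, as we do. They used integer programming to search Alaskan elections with up to four candidates for geographic or administrative partitions into two or three parts. We know of no earlier closed-form conditions for more than three candidates.

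The second line concerns computational complexity. Manipulating IRV is NP-hard \cite{BO91}, and there is a literature on control by partition of voters \cite{BTT92,EHH14}. In those control problems the winners of the parts meet in a final election, so the favored candidate need not win every part. Our reductions are closer in spirit to those for dividing a digraph into acyclic sets, integrally \cite{BFJKM04} or fractionally \cite{HSS18}. The jump in difficulty between two and three choices parallels the jump between one and two parents in learning Bayesian networks \cite{C96}.

The third line supplies our tools. One of our two families of inequalities has the form of Nash-Williams' condition for covering a graph by forests \cite{NW64}; see also Frank \cite{F79} on covering by branchings. The other resembles the conditions for preemptive scheduling on machines of different speeds \cite{HLS77}, and we handle it with a version of McNaughton's wrap-around rule \cite{M59}. We combine the two families using Edmonds' matroid intersection theorem \cite{E70}.

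Section \ref{prelims} contains definitions and an example. Section \ref{conditions} states and proves the conditions. Section \ref{thresholds} examines how few votes the losing candidate can have and how many sub-elections may be needed. Section \ref{complexity} gives the hardness results, Section \ref{discussion} compares our conditions with those of \cite{MW25}, and Section \ref{conclusion} lists open questions.

\section{Preliminaries}\label{prelims}

An election has $m\ge3$ candidates: a designated candidate $C$ and a set $R$ of $n=m-1$ \emph{rivals}. A ballot is a nonempty ordered list of distinct candidates, and a \emph{bullet} is a ballot of length one. In each round of an IRV count, every ballot is a vote for its highest-ranked remaining candidate, if it has one, and a candidate with the fewest votes is eliminated. We continue until one candidate remains. Stopping as soon as someone has a majority would give the same winner.

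As in \cite{MV26}, we do not accept victories that depend on tie-breaking. We say that $C$ \emph{wins} if $C$ is the last remaining candidate however ties are broken. Equivalently, in every round of every count, $C$ has strictly more votes than the candidate eliminated.

The last entry of a complete ballot has no effect on the count, and we may delete it. A \emph{two-choice} (respectively \emph{three-choice}) election is one whose ballots have length at most two (respectively three). Thus every three-candidate election is a two-choice election.

\begin{definition}
A \textbf{$k$-sweep} for $C$ is a partition of the ballot set $\mathcal B$ into $k\ge1$ nonempty sub-elections, each won by $C$. A \textbf{sweep} is a $k$-sweep for some $k$. The election demonstrates a \textbf{reinforcement paradox} for $C$ if $C$ has a sweep but does not win $\mathcal B$.
\end{definition}

The definition in \cite{MW25} is the case $k=2$. To discuss large electorates, let $q\mathcal B$ be the election with $q$ copies of each ballot of $\mathcal B$. We say that $C$ has a sweep (or $k$-sweep) \emph{in the limit} if $C$ has one in $q\mathcal B$ for some positive integer $q$.

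\begin{example}\label{first}
Consider the election in Table \ref{ex_table}. In $\mathcal B_1$, the elimination of $A$ raises $C$ to $7$ votes, after which $C$ outlasts $B$ and $D$. The other two sub-elections are the same up to renaming the rivals, so $C$ has a $3$-sweep. In the whole election each rival has $14$ first-place votes, and $C$ is eliminated first with $12$.
\end{example}

\begin{table}[tbh]
\centering
\begin{tabular}{l|cccccccccc}
Num. Voters & 12&3&3&3&5&5&5&6&6&6\\
\hline
1st choice & $C$&$A$&$B$&$D$&$B$&$D$&$A$&$D$&$A$&$B$\\
2nd choice & &$C$&$C$&$C$& & & &$B$&$D$&$A$\\
\hline\hline
$\mathcal B_1$ &4&3&0&0&5&0&0&6&0&0\\
$\mathcal B_2$ &4&0&3&0&0&5&0&0&6&0\\
$\mathcal B_3$ &4&0&0&3&0&0&5&0&0&6\\
\end{tabular}
\caption{A $3$-sweep for the plurality loser $C$.}
\label{ex_table}
\end{table}

\section{Necessary and Sufficient Conditions}\label{conditions}

Let $z$ be the number of ballots that rank $C$ first. Among the ballots that rank the rival $a$ first, let $u_a$ be the number that also rank $C$, let $d_a$ be the number that do not, and let $v_{ab}$ be the number whose second choice is the rival $b$. For $S\subseteq R$ write
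\[
u(S)=\sum_{a\in S}u_a,\qquad d(S)=\sum_{a\in S}d_a,\qquad v(S)=\sum_{a,b\in S,\ a\ne b}v_{ab},
\]
where the last sum is over ordered pairs. Then $T=z+u(R)$ is the number of ballots that rank $C$. Define
\[
\theta=\max\left\{\ \max_{|S|\ge2}\frac{v(S)}{|S|-1},\ \ \max_{1\le j\le|S|}\frac{2^ju(S)+d(S)}{2^j-j-1+|S|}\ \right\},
\]
where $S$ ranges over subsets of $R$ and $j$ over integers. Note that $\theta$ does not depend on $z$.

\begin{proposition}\label{main}
(Any Number of Candidates).
\begin{enumerate}[(a)]
\item In any election, if $C$ has a $k$-sweep then $T\ge\theta+k$.
\item In a two-choice election, if $T\ge\theta+m^4$ then $C$ has a sweep with at most $m^2$ sub-elections.
\item In a two-choice election, $C$ has a sweep in the limit if and only if $T>\theta$; that is, if and only if for all $S\subseteq R$,
\begin{align}
v(S)&<(|S|-1)\,T &&\text{when } |S|\ge2,\label{forest}\\
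2^ju(S)+d(S)&<(2^j-j-1+|S|)\,T &&\text{for } 1\le j\le|S|.\label{level}
\end{align}
\end{enumerate}
\end{proposition}

For three candidates $A,B,C$ we use notation close to that of \cite{MW25}. Let $X_1,X_2,X_3$ count the ballots $A\succ B$, $A\succ C$ and $A$, and let $Y_1,Y_2,Y_3$ count the ballots $B\succ A$, $B\succ C$ and $B$. Let $X,Y,Z$ be the first-place totals of $A,B,C$. We assume nothing about the order in which the candidates finish.

\begin{proposition}\label{three}
(Three Candidates). Let $k\ge2$ and $W=Z-k$. Then $C$ has a $k$-sweep if and only if
\begin{equation}\label{four}
\begin{aligned}
X&\le W+Y_2, &\qquad X_1+Y_1&\le W+X_2+Y_2,\\
Y&\le W+X_2, & X+Y&\le 3W,
\end{aligned}
\end{equation}
and neither of the following exceptional cases occurs:
\begin{itemize}
\item[(E1)] $X=W+Y_2$, $Y_1\ge1$, and either $X_2=0$ or $Y_1+Y_3=1$;
\item[(E2)] $Y=W+X_2$, $X_1\ge1$, and either $Y_2=0$ or $X_1+X_3=1$.
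\end{itemize}
\end{proposition}

Before giving the proofs, we explain the idea behind Proposition \ref{main}. We measure a sub-election by the number $\tau$ of its ballots that rank $C$. The last rival to transfer ballots to $C$ can supply at most $\tau/2$ of them. If that rival supplies this many, the previous one can supply at most $\tau/4$, and so on. A rival who transfers nothing to $C$ can hold almost $\tau$ ballots, provided their second choice is eliminated earlier. Both of the resulting requirements, that each fraction $2^{-j}$ is used at most once and that second choices form no cycle, are matroid constraints.

We use two theorems of Edmonds \cite{E70,E71}. The \emph{polytope} of a matroid is the convex hull of the incidence vectors of its independent sets. First, the intersection of the polytopes of two matroids on the same ground set is the convex hull of the incidence vectors of their common independent sets. Second, the polytope of the matroid of forests in a loopless multigraph consists of the nonnegative edge weightings which give the edges inside each nonempty vertex set $S$ total weight at most $|S|-1$.

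\begin{proof}[Proof of Proposition \ref{main}]
\textbf{Part (a).} We show that an election won by $C$ satisfies the weak forms of (\ref{forest}) and (\ref{level}) with $T-1$ in place of $T$. Adding these inequalities over $k$ sub-elections proves (a).

Fix a count and a set $S$ of $s\ge1$ rivals. List its members as $a_1,\dots,a_s$ in \emph{reverse} order of elimination. Put $U_0=0$ and $U_i=u_{a_1}+\dots+u_{a_i}$. When $a_i$ is eliminated, $C$ has at most $T-U_i$ votes, so $a_i$ has at most $T-1-U_i$.

A ballot counted by $v(S)$ is held by the longer-lasting of its first two choices when that candidate is eliminated. This candidate is never $a_s$, so $v(S)\le(s-1)(T-1)$.

Since $a_i$ holds at least $u_{a_i}+d_{a_i}$ ballots, we also have
\[
2U_i-U_{i-1}+d_{a_i}\le T-1\qquad(1\le i\le s).
\]
Given $1\le j\le s$, multiply the $i$th inequality by $\lambda_i$, where $(\lambda_1,\dots,\lambda_s)$ consists of $s-j$ ones followed by $1,2,\dots,2^{j-1}$, and add. For $i<s$ the coefficient of $U_i$ is $2\lambda_i-\lambda_{i+1}\ge0$. The coefficient of $U_s=u(S)$ is $2^j$, and that of each $d_{a_i}$ is at least $1$. The multipliers sum to $2^j-j-1+s$, which gives the required inequality.

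\medskip
\textbf{Part (b).} If $\theta=0$ then every ballot ranks $C$ first, so assume $\theta>0$.

Step 1: We find numbers $y_{aj}\ge0$, for $a\in R$ and $1\le j\le n$, such that
\begin{equation}\label{schedule}
\sum_jy_{aj}\le\theta-d_a\ \text{ for all } a,\qquad \sum_ay_{aj}\le\theta\ \text{ for all } j,
\end{equation}
and $\sum_j2^{-j}y_{aj}=u_a$ for all $a$.

The definition of $\theta$ gives $d_a\le\theta$. Let $P$ be the set of vectors $(\sum_j2^{-j}y_{aj})_{a\in R}$ arising from nonnegative solutions of (\ref{schedule}). This set is nonempty, compact and convex, and is closed under decreasing coordinates within the nonnegative orthant. If $u\notin P$, there is therefore a vector $\alpha\ge0$ with $\alpha\cdot u>\alpha\cdot g$ for every $g\in P$.

Order the rivals by nonincreasing $\alpha_a$. In this order, lay intervals of lengths $\theta-d_a$ end to end, starting at $0$. Let $y_{aj}$ be the length of the part of $a$'s interval lying in $[(j-1)\theta,j\theta]$. Then (\ref{schedule}) holds; let $g\in P$ be the resulting vector. The intervals of a nonempty initial segment $S$ of the order cover $[0,c]$, where $c=|S|\theta-d(S)$. Choose $1\le j\le|S|$ with $(j-1)\theta\le c\le j\theta$. Then
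\begin{align*}
\sum_{a\in S}g_a&=(1-2^{1-j})\theta+2^{-j}\bigl(c-(j-1)\theta\bigr)\\
&=2^{-j}\bigl((2^j-j-1+|S|)\theta-d(S)\bigr)\ \ge\ u(S).
\end{align*}
Since $\alpha$ is a nonnegative combination of the incidence vectors of initial segments, $\alpha\cdot g\ge\alpha\cdot u$. This contradiction shows that $u\in P$.

Step 2: We decompose the ballots fractionally. Give each rival $a$ the following \emph{options}, each of which stands for a quantity of ballots:
\begin{itemize}
\item $(a,b)$ for each rival $b\ne a$, standing for one ballot $a\succ b$;
\item $(a,*)$, standing for one bullet for $a$;
\item $(a,j)$ for each \emph{level} $1\le j\le n$, standing for $2^{-j}$ of a ballot $a\succ C$.
\end{itemize}
Define two matroids on the set of all options. A set is independent in the first if it contains at most one option of each rival. It is independent in the second if it contains at most one option of each level and its options $(a,b)$ form a forest on $R$, where $(a,b)$ and $(b,a)$ are parallel edges. The second matroid is the direct sum of a partition matroid, a forest matroid and a free matroid. Call a common independent set a \emph{plan}.

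Let $e_a=d_a-\sum_bv_{ab}$ be the number of bullets for $a$. Give the options $(a,b)$, $(a,*)$ and $(a,j)$ the weights $v_{ab}/\theta$, $e_a/\theta$ and $y_{aj}/\theta$, with $y$ as promised in Step 1. By (\ref{schedule}) and the bounds $v(S)\le(|S|-1)\theta$, this weighting lies in both matroid polytopes. Hence it is a convex combination of plans.

There are $n^2+n$ ballot types with a rival first. Let $\beta(I)\in\mathbb R^{n^2+n}$ be the vector of ballots for which the plan $I$ stands. We have shown that the ballots of $\mathcal B$ with a rival first form a vector
\[
\sum_I\tau_I\,\beta(I),\qquad\text{where }\tau_I>0\text{ and }\sum_I\tau_I=\theta.
\]
By Carath\'eodory's theorem we may assume that the sum has at most $K=n^2+n+1$ terms.

Step 3: We turn each term into a sub-election won by $C$. Fix $I$ and write $\tau=\tau_I$. Call $a$ a \emph{donor} if $(a,j)\in I$ for some level $j$, and in that case put $\mu_a=2^{-j}$. Put $\mu_a=1$ if $a$ has an option of another kind in $I$, and $\mu_a=0$ if it has none. Since the options $(a,b)\in I$ form a forest, there is a bijection $h:R\to\{0,\dots,n-1\}$ with $h(a)<h(b)$ whenever $(a,b)\in I$. Take
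\[
N_a=\max\{0,\ \lfloor\tau\mu_a\rfloor-h(a)\}
\]
ballots of the type named by $a$'s option. Observe that
\begin{equation}\label{order}
N_b<N_a\quad\text{whenever $(a,b)\in I$ and $N_a>0$.}
\end{equation}
The donors have distinct levels, so together they have fewer than $\tau$ ballots. Add ballots with $C$ first until exactly $\lfloor\tau\rfloor+1$ ballots rank $C$.

We show by induction on the rounds that $C$ is never last or tied for last, and that no ballot is ever transferred to a rival. Suppose this is true so far, so that each remaining rival $a$ has $N_a$ votes. If no donor remains, then $C$ has more than $\tau$ votes and leads every rival. Otherwise let $a$ be the remaining donor of largest level $j$. The remaining donors hold at most $(1-2^{-j})\tau$ ballots, so $C$ has more than $2^{-j}\tau\ge N_a$ votes. In either case, the candidate eliminated is a rival $a'$ with $N_{a'}$ least. If $a'$ has any ballots $a'\succ b$ with $b\in R$, then $b$ has already been eliminated, by (\ref{order}). This completes the induction.

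Step 4: We check the supply of ballots. Since $N_a\le\tau\mu_a$, there are enough ballots with a rival first. Let $L$ be the number of them left unused. Each plan leaves at most $\sum_a(h(a)+1)=(K-1)/2$, so
\[
K+2L\le K^2<m^4.
\]
The sub-elections require at most $\theta+K$ ballots that rank $C$, and at least $u(R)-L$ of these have a rival first. The number of ballots with $C$ first that remain is therefore at least
\[
z-(\theta+K-u(R)+L)=T-\theta-K-L>L.
\]
So there are enough of these ballots as well, and $C$ has a majority among all the unused ballots. They form the last of at most $K+1\le m^2$ sub-elections.

\medskip
\textbf{Part (c).} Passing from $\mathcal B$ to $q\mathcal B$ multiplies $T-\theta$ by $q$. Now apply (a) and (b).
\end{proof}

\begin{proof}[Proof of Proposition \ref{three}]
We use lower-case letters for the totals of a subset of the ballots.

\textbf{Necessity.} Here $T-k=W+X_2+Y_2$, and Proposition \ref{main}(a) gives (\ref{four}). Suppose that a $k$-sweep exists, that $X=W+Y_2$, and that $Y_1\ge1$. Each sub-election satisfies $x\le z-1+y_2$, again by Proposition \ref{main}(a), so equality holds in each. Consider one with $y_1\ge1$. If $y\le x$ then $B$ can be eliminated first, leaving $A$ with $x+y_1\ge z+y_2$ votes, and $C$ does not win. Hence $x<y$ and $A$ is eliminated first. This requires $x<z$, so $y_2=0$ and $y\ge x+1=z$. To win the last round $C$ needs $x_2\ge1$, and then $y_1+y_3=y>x\ge1$. This excludes (E1), and (E2) is symmetric.

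\medskip
\textbf{Sufficiency.} Set aside $k$ ballots with $C$ first, which is possible because (\ref{four}) gives $W\ge0$. Consider a possibly empty set of the remaining ballots, of which $w$ rank $C$ first. Call it
\begin{itemize}
\item an \emph{$A$-set} if $x_1=0$, $x\le w$ and $y\le w+x_2$;
\item a \emph{$B$-set} if $y_1=0$, $y\le w$ and $x\le w+y_2$.
\end{itemize}
Each class is closed under disjoint unions. An $A$-set is \emph{safe} if $x<y$ or $y_1=0$, and a $B$-set is safe if $y<x$ or $x_1=0$.

If we add one ballot with $C$ first to a safe $A$-set, then $C$ wins. Indeed, $C$ leads $A$ in the first round. If $A$ is eliminated then $C$ wins by $w+1+x_2$ votes to $y$. If $B$ is eliminated then $y\le x$, so $y_1=0$ and $A$ gains nothing. The same holds for safe $B$-sets. It therefore suffices to split the remaining ballots into a safe $A$-set and a safe $B$-set. Each receives one of the reserved ballots, and the other $k-2$ reserved ballots form sub-elections of size one.

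Step 1: We find a split into an $A$-set and a $B$-set. Write $t^+=\max\{t,0\}$. By (\ref{four}), $2X\le X+W+Y\le4W$, and likewise $Y\le2W$. Together with $X+Y\le3W$, this gives $(X-W)^++(Y-W)^+\le W$. Using (\ref{four}) again, we can choose integers $p_A,p_B$ with
\[
(Y-W)^+\le p_A\le X_2,\qquad (X-W)^+\le p_B\le Y_2,
\]
and $p_A+p_B=\min\{W,X_2+Y_2\}$. We have
\begin{equation}\label{cross}
X_1+Y_1\le W+p_A+p_B.
\end{equation}
This is part of (\ref{four}) if $X_2+Y_2\le W$; otherwise $X_1+Y_1\le X+Y-W\le2W$.

Start $W$ groups, each with one ballot ranking $C$ first. Put a ballot $A\succ C$ in each of $p_A$ groups, and a ballot $B\succ C$ in each of $p_B$ others. Give each group of the first kind two further ballots with $B$ first, as long as the supply lasts, using ballots $B\succ A$ before any others. These groups are $A$-sets. Fill the groups of the second kind symmetrically to obtain $B$-sets.

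There remain $r=W-p_A-p_B$ groups. The number of unplaced ballots with $A$ first is $(X-p_A-2p_B)^+\le r$, and similarly for $B$. The unplaced ballots $A\succ B$ and $B\succ A$ number $(X_1-2p_B)^++(Y_1-2p_A)^+$. This is also at most $r$: each term is at most $r$, and (\ref{cross}) applies if both are positive. So we can place the rest with at most one ballot for each rival in each of the $r$ groups, never putting $A\succ B$ with $B\succ A$. Each such group is an $A$-set or a $B$-set, and merging groups gives the split.

Step 2: Among all splits into an $A$-set $\mathcal P$ and a $B$-set $\mathcal P'$, choose one that maximizes $y-x$, where unprimed totals refer to $\mathcal P$ and primed totals to $\mathcal P'$. It also maximizes $x'-y'=X-Y+y-x$, so by symmetry it is enough to show that $\mathcal P$ is safe. Suppose not, so that $1\le y_1\le y\le x\le w$. Each of the following moves from $\mathcal P$ to $\mathcal P'$ increases $y-x$, and so cannot produce a valid split.
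\begin{enumerate}[(i)]
\item Move one ballot with $C$ first and one with $A$ first. This is valid if $y<w$, or if a ballot $A\succ C$ stays in $\mathcal P$. Hence $x=y=w$.
\item Move one ballot with $A$ first. This is valid if $x'<w'+y_2'$. Hence $x'=w'+y_2'$.
\item If $y_2\ge1$, then $w\ge2$, and it is valid to move one ballot with $C$ first, one ballot $B\succ C$, and two ballots with $A$ first. Hence $y_2=0$.
\end{enumerate}
It follows that $X=W+Y_2$. Since (E1) does not occur, $X_2\ge1$ and $Y_1+Y_3\ge2$. By exchanging two ballots with $A$ first if necessary, we may assume $x_2\ge1$; this preserves validity and the value of $y-x$. Now (i) forces $x=1$, so $w=y=y_1=x_2=1$. As $y_1'=0$ and $Y_1+Y_3\ge2$, the set $\mathcal P'$ contains a bullet for $B$. Moving it to $\mathcal P$ gives a valid split with larger $y-x$, a contradiction.
\end{proof}

\subsection{Consequences of the Conditions}

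With four candidates, the conditions of Proposition \ref{main}(c) amount to twelve inequalities. For all distinct rivals $a,b$,
\begin{align*}
v_{ab}+v_{ba}&<T, & 2u_a+d_a&<T, & 4u(R)+d(R)&<4T,\\
v(R)&<2T, & 4(u_a+u_b)+d_a+d_b&<3T, & 8u(R)+d(R)&<7T.
\end{align*}
The remaining cases of (\ref{level}) are sums of these. In Example \ref{first} we have $T=21$ and $\theta=69/4$, so no sweep has more than three sub-elections.

For general $m$ the conditions can be tested in polynomial time. For (\ref{level}), fix $j$ and $|S|$ and take the rivals with the largest values of $2^ju_a+d_a$. For (\ref{forest}), fix two rivals and minimize the submodular function $T|S|-v(S)$ over the sets containing both \cite[Chapter 45]{S03}.

\begin{example}
The 2022 Alaska Senate District E election is the running example in \cite{MW25}. Let $C$ be the plurality loser Cacy, $A$ be Giessel, and $B$ be Holland. Then $Z=5521$, $(X,X_1,X_2)=(5653,2211,1439)$ and $(Y,Y_1,Y_2)=(5535,2605,241)$. Conditions (\ref{four}) reduce to $W\ge5412$, and neither exceptional case can occur. Thus Cacy has a $k$-sweep exactly when $2\le k\le109$.
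\end{example}

\section{Threshold Results}\label{thresholds}

With three candidates, a losing candidate needs a quarter of the first-place votes to win two sub-elections, and this is tight \cite[Proposition 4]{MW25}. The next proposition gives the threshold for all $m$. Its lower bound reflects the familiar fact that a surviving candidate's total can at most double in a round; the main point is that a plurality loser can approach it.

\begin{proposition}
If $C$ has a sweep, then $C$'s share of the first-place votes exceeds $2^{1-m}$. For each $m\ge3$ this bound is tight, even for two-choice elections in which $C$ is the plurality loser.
\end{proposition}

\begin{proof}
By Proposition \ref{main}(a), inequality (\ref{level}) holds with $S=R$ and $j=n$. It rearranges to $z+u(R)+d(R)<2^nz$.

For tightness, take $(2^n-1)N$ ballots $a\succ C$ for each rival $a$, and $nN+m^4$ bullets for $C$. For $j\le s\le n$ we have $(2^j-j-1+s)/2^j\ge1-2^{-s}\ge(s/n)(1-2^{-n})$, the last step by concavity. Hence $\theta\le n2^nN=T-m^4$, and $C$ has a sweep. For large $N$, candidate $C$ is the plurality loser, and $C$'s share tends to $2^{-n}$.
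\end{proof}

Proposition \ref{three} implies that a losing candidate who has a sweep in a three-candidate election has a $2$-sweep: lowering $k$ makes every inequality in (\ref{four}) strict. To show that this fails for every $m\ge4$, we use a lemma which is also needed in Section \ref{complexity}.

Let $Q$ be a set of rivals. In a given count, call a ballot \emph{forward} if its first choice is in $Q$ and, when that candidate is eliminated, it passes to another member of $Q$.

\begin{lemma}\label{forward}
Suppose that every ballot which ranks $C$ other than first ranks all of $Q$ above $C$. Partition the ballots into $\mathcal B_1,\dots,\mathcal B_k$, and suppose that each $\mathcal B_i$ has a count in which $C$ is the last remaining candidate. Let $z_i$ and $t_i(a)$ be the first-place totals of $C$ and $a$ in $\mathcal B_i$. Then $t_i(a)\le z_i$ for all $a\in Q$, and the number of forward ballots in this count of $\mathcal B_i$ is at most
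\[
\delta_i=\sum_{a\in Q}\bigl(z_i-t_i(a)\bigr).
\]
\end{lemma}

\begin{proof}
While any member of $Q$ remains, $C$ has exactly $z_i$ votes. So each $a\in Q$ has at most $z_i$ votes when eliminated, and receives at most $z_i-t_i(a)$ ballots by transfer.
\end{proof}

The sum $\Delta=\sum_i\delta_i$ depends only on the election and on $Q$, not on the partition.

\begin{proposition}\label{many}
For each $m\ge3$ there is a two-choice election in which $C$ has a sweep, but every sweep has at least $m-1$ sub-elections. If partial ballots of any length are allowed, $m-1$ can be replaced by $n\binom{n-1}{\lfloor(n-1)/2\rfloor}$, where $n=m-1$.
\end{proposition}

\begin{proof}
We apply Lemma \ref{forward} with $Q=R$.

\textbf{Two-choice case.} Arrange the rivals in a cycle. Give each rival $N$ bullets and $(n-1)N$ ballots whose second choice is the next rival, and give $C$ exactly $nN+m^4$ bullets. Then $\theta=nN$, so $C$ has a sweep. Here $\Delta=nm^4$, and we take $N=2\Delta$. In the sub-election $\mathcal B_i$ of a $k$-sweep, let $a$ be the first rival eliminated. All of $a$'s ballots other than bullets are forward, so $z_i-\delta_i\le t_i(a)\le N+\delta_i$. Summing over $i$ gives $nN<z\le kN+2\Delta=(k+1)N$. Hence $k\ge n$.

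\textbf{General case.} For each ordering $a_1,\dots,a_n$ of $R$, form a sub-election with $N+n+1$ bullets for $C$ and, for each $h$, exactly $N+h$ ballots $a_h\succ a_1\succ\dots\succ a_{h-1}$. The rivals are eliminated in order with no transfers, so $C$ wins. Take the union of these $n!$ sub-elections. Its value of $\Delta$ does not depend on $N$.

Consider any sweep of the union, and fix a count of each part. The \emph{tail} of a ballot is the set of candidates after its first choice. Call a ballot with a rival first \emph{full} if its tail is exactly the set of candidates eliminated before that rival. Let $g$ be the number of ballots with a rival first that are neither forward nor full. If such a ballot's first choice is the $h$th candidate eliminated, its tail has size at most $h-2$. Adding the sizes of all tails, and using $t_i(a)\le z_i$, gives
\[
\binom n2n!\,N\le\binom n2z-g+n\Delta.
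\]
As $z=n!(N+n+1)$, the number $g$ is bounded independently of $N$. Take $N$ large enough that $N>g+\Delta$ for every sweep.

Each pair $(a,S)$ with $S\subseteq R\setminus\{a\}$ is the first choice and tail of at least $N$ ballots, and hence of a full ballot. For fixed $|S|$, a sub-election contains full ballots for at most one pair. Taking $|S|=\lfloor(n-1)/2\rfloor$ proves the bound.
\end{proof}

\section{Complexity Results}\label{complexity}

Proposition \ref{main}(c) gives a polynomial-time test for a sweep in the limit of a two-choice election. We now show that the neighboring questions have no such test unless $\mathrm P=\mathrm{NP}$. The number of candidates is part of the input, and ballots are listed individually.

\begin{proposition}\label{hard}
Each of the following problems is NP-hard, even when $C$ loses the whole election however ties are broken.
\begin{enumerate}[(a)]
\item For three-choice elections, and also for elections with complete ballots: deciding whether $C$ has a sweep in the limit, whether $C$ has a sweep, and whether $C$ has a $2$-sweep.
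\item For two-choice elections: deciding whether $C$ has a $2$-sweep in the limit, whether $C$ has a $2$-sweep, and whether $C$ has a sweep.
\end{enumerate}
\end{proposition}

Both parts use the following construction. Let $Q$ be a set of $s\ge2$ rivals. Let $\mathcal L$ be a set of ballots that rank only members of $Q$, with each member ranked first $2N$ times. The \emph{padded election} consists of $\mathcal L$, another $s+1$ bullets for each member of $Q$, and $z=2N+2s+4$ bullets for $C$. In this election
\[
\Delta=s(s+3)\qquad\text{and}\qquad z\le2N+\Delta.
\]
Call $\mathcal L$ \emph{reversible} if there are an ordering of $Q$ and a partition $\mathcal L=\mathcal L_1\cup\mathcal L_2$ with two properties. First, every member of $Q$ has $N$ first-place votes in each part. Second, among the candidates on a ballot, the first choice is the latest in the ordering if the ballot is in $\mathcal L_1$, and the earliest if it is in $\mathcal L_2$.

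\begin{lemma}\label{reversible}
If $\mathcal L$ is reversible, then $C$ has a $2$-sweep of the padded election.
\end{lemma}

\begin{proof}
Give the $h$th member of $Q$ exactly $h$ of its extra bullets in the first part and $s+1-h$ in the second. Give $C$ exactly $N+s+2$ bullets in each. The members of $Q$ are eliminated in the given order in the first part and in the reverse order in the second, and no ballot is transferred.
\end{proof}

\begin{proof}[Proof of Proposition \ref{hard}]
We reduce from the following NP-complete problem \cite{L73}: given a nonempty family of three-element sets, can the elements be colored red and blue so that no triple has only one color? We call such a family \emph{colorable}.

\medskip
\textbf{Three-choice case.} We first build a Boolean formula, using Tovey's method \cite{T84} to limit occurrences. Introduce a variable for each appearance of an element in a triple. For a triple with variables $x,y,w$, use the clauses $x\vee y\vee w$ and $\bar x\vee\bar y\vee\bar w$. For an element with variables $x_1,\dots,x_r$, where $r\ge2$, use the clauses $\bar x_i\vee x_{i+1}$, with indices modulo $r$. The formula is satisfiable exactly when the family is colorable. Each literal occurs at most twice, and the complement of a satisfying assignment is also satisfying.

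Let $Q$ consist of the variables and the occurrences of literals, and put $N=2s\Delta$. For an occurrence $o$, let $o^+$ be the next occurrence in its clause, in cyclic order. The set $\mathcal L$ contains:
\begin{itemize}
\item for each literal $\ell$ of a variable $x$, exactly $N$ \emph{$\ell$-ballots}, which list $x$ followed by the occurrences of $\ell$;
\item for each occurrence $o$ of a literal of $x$, exactly $N$ \emph{$o$-ballots} $o\succ x\succ o^+$, and $N$ bullets for $o$.
\end{itemize}
Let $\mathcal B$ be the padded election, which has polynomial size. If $o$ is an occurrence of $\ell$, then in any count either all $\ell$-ballots or all $o$-ballots are forward, according to which of $x$ and $o$ is eliminated earlier. As $N>\Delta$, Lemma \ref{forward} with $k=1$ shows that $C$ loses every count of $\mathcal B$. It remains to show that satisfiability gives a $2$-sweep of $\mathcal B$, and that a sweep of any $q\mathcal B$ gives satisfiability.

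Take a satisfying assignment. Order $Q$ with the true occurrences first, then the variables, then the false occurrences. Put $o^+$ before $o$ when both are false, and after $o$ when both are true. This is possible because every clause has both a true and a false occurrence. Let $\mathcal L_1$ consist of the $\ell$-ballots of true literals, the bullets of true occurrences, and the $o$-ballots of false occurrences, and let $\mathcal L_2$ be the rest. This shows that $\mathcal L$ is reversible, so Lemma \ref{reversible} gives a $2$-sweep.

Conversely, take a sweep of $q\mathcal B$ and fix a count of each part. Then $\sum_i\delta_i=q\Delta$ and $\sum_iz_i=qz$. Let $p_i(\ell)$ and $p_i(o)$ be the numbers of $\ell$-ballots and $o$-ballots in the $i$th part. If $o$ is an occurrence of $\ell$, then by Lemma \ref{forward} one of these numbers is at most $\delta_i$ and the other is at most $z_i$. Thus
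\[
\gamma_i(o):=z_i+\delta_i-p_i(\ell)-p_i(o)\ge0,\qquad \sum_i\gamma_i(o)=q(z+\Delta-2N)\le2q\Delta.
\]
Summing over the occurrences gives $\sum_i\sum_o\gamma_i(o)\le qN<\sum_iz_i/2$. Hence there is an $i$ with $\gamma_i(o)<z_i/2$ for every $o$.

Declare a literal $\ell$ true if $p_i(\ell)>z_i/2$. Since $t_i(x)\le z_i$, at most one literal of each variable $x$ is declared true. In any clause, let $o$ be the occurrence eliminated first in the $i$th part, and let $\ell$ be its literal. The $o$-ballots are forward because $o^+$ outlasts $o$. So $p_i(o)\le\delta_i$ and $p_i(\ell)\ge z_i-\gamma_i(o)>z_i/2$. Every clause is therefore satisfied.

\medskip
\textbf{Complete ballot case.} We modify the election just constructed. Put $w=N+s+1$ and $r=\lceil\log_2(s+1)\rceil$, and add candidates $D,E_1,\dots,E_r$. Add $2w$ ballots with $D$ first and $2^jw$ ballots with $E_j$ first, for each $j$. Each new ballot continues with all of $Q$, then $C$, then the other candidates. Extend each ballot whose first choice is in $Q$ by listing $D$, the rest of $Q$, $C$, and the other candidates, in that order. Complete the bullets for $C$ arbitrarily.

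Lemma \ref{forward} still applies to $Q$, with the same $\Delta$. A ballot is still forward if one of its original entries outlasts its first choice. So the proofs that $C$ loses, and that a sweep in the limit gives satisfiability, are unchanged.

If the formula is satisfiable, use the previous $2$-sweep and divide the new ballots of each type equally between the parts. In each part, the members of $Q$ have fewer than $w$ votes and all other candidates have at least $w$. So the members of $Q$ are eliminated first, in the same order as before, and their ballots go to $D$. Now $D$ has at most $(s+1)w\le2^rw$ votes, $E_j$ has $2^{j-1}w$, and $C$ has $w+1$. All later transfers go to $C$. Once $E_1,\dots,E_{j-1}$ are gone, $C$ has at least $2^{j-1}w+1$ votes. Thus $C$ always leads the remaining $E_j$ of least index, and leads $D$ if no $E_j$ remains. Hence $C$ wins both parts.

\medskip
\textbf{Two-choice case.} Let $Q$ consist of the elements $x$, a copy $x'$ of each element, and the triples $F$. Put $M=4\Delta$, and let $N$ be $2M$ times the number of triples. The set $\mathcal L$ contains:
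\begin{itemize}
\item $N$ ballots $x\succ x'$ and $N$ ballots $x'\succ x$, for each element $x$;
\item $M$ ballots $x\succ F$ and $N/2$ ballots $F\succ x$, whenever $x\in F$;
\item enough bullets to give every member of $Q$ exactly $2N$ first-place votes.
\end{itemize}
Let $\mathcal B$ be the padded election together with $z-2$ bullets for one further rival $G\notin Q$. Every count of $\mathcal B$ has at least $N>\Delta$ forward ballots, so $C$ loses by Lemma \ref{forward}. Since $C$ receives no transfers, $C$ must have more first-place votes than $G$ in every part of a sweep. So every sweep of $\mathcal B$ is a $2$-sweep. It remains to show that colorability gives a $2$-sweep of $\mathcal B$, and that a $2$-sweep of any $q\mathcal B$ gives colorability.

Given a valid coloring, order $Q$ as follows: copies of red elements, red elements, triples, blue elements, copies of blue elements. Put a ballot of length two in $\mathcal L_1$ if its first choice is the later of its two entries, and otherwise in $\mathcal L_2$. Every triple has both colors, so no member of $Q$ is first on more than $N$ of these ballots in either part. The bullets bring each total to exactly $N$, so $\mathcal L$ is reversible. The $2$-sweep of Lemma \ref{reversible} remains a sweep when each part receives $N+s+1$ bullets for $G$.

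Conversely, take a $2$-sweep of $q\mathcal B$ and fix a count of each part. At most $q\Delta$ ballots are forward. If the ballot $a\succ b$ occurs, then both it and $b\succ a$ occur at least $qM>q\Delta$ times. So the two parts eliminate $a$ and $b$ in opposite orders, and every ballot $a\succ b$ that is not forward lies in the part where $a$ outlasts $b$. Applying this to a pair $x,x'$ gives $z_1,z_2\ge q(N-\Delta)$. Since $z_1+z_2\le q(2N+\Delta)$, we obtain
\[
z_1,z_2\le q(N+2\Delta)<q(N+M-\Delta).
\]
Color each element $x$ by the index $i$ of the part in which $x$ outlasts $x'$. If $x$ also outlasted a triple $F\ni x$ in that part, then $t_i(x)\ge q(N+M-\Delta)>z_i$, contrary to Lemma \ref{forward}. So in the part named by its color, $x$ is eliminated before every triple containing it. If all three elements of $F$ had color $i$, we would then have $t_i(F)\ge q(3N/2-\Delta)\ge q(N+M-\Delta)>z_i$. Hence no triple has only one color.
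\end{proof}

\section{Discussion}\label{discussion}

We compare Proposition \ref{three} with Propositions 1 and 2 of McCune and Wilson \cite{MW25}. In the limit the results agree. The four inequalities (\ref{four}) become their four conditions for the plurality loser. If $C$ is the runner-up and $B$ is the plurality loser, the two inequalities in the first row of (\ref{four}) imply the others in the limit. After renaming the candidates, these two are equivalent to their runner-up conditions. Their two kinds of paradox are thus governed by one system, which is the case $m=3$ of (\ref{forest}) and (\ref{level}).

In finite electorates the conditions of \cite{MW25} are not quite sufficient, for two separate reasons. That paper does not treat tied outcomes. A victory without ties is also a victory in our sense, so the following examples apply to either convention.

\begin{example}
Take $7$ ballots $A\succ C\succ B$, $7$ ballots $B\succ C\succ A$, and $6$ ballots $C\succ A\succ B$. Then $A$ wins and $C$ is the plurality loser. The plurality loser conditions of \cite[Proposition 1]{MW25} read $6>1$, $6>-13$, $6>1$ and $6>17/3$, and all hold. However, for $k=2$ we have $X+Y=14>12=3W$, so $C$ has no $2$-sweep. The condition $Z>\frac13(X+Y)+1$ should be $Z\ge\frac13(X+Y)+2$.
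\end{example}

\begin{example}
Take $10$ bullets for $A$, $5$ ballots $B\succ A$, and $12$ bullets for $C$. Then $A$ wins and $C$ is the runner-up. The runner-up conditions of \cite[Proposition 2]{MW25} read $12>11$, $12>6$ and $12>28/3$, and all hold. However, (E1) occurs for $k=2$, so $C$ has no $2$-sweep.
\end{example}

Both corrections concern profiles within one vote of a boundary, and they do not affect limiting probabilities.

\section{Conclusion}\label{conclusion}

The three-candidate conditions for the reinforcement paradox belong to a family that covers two-choice elections with any number of candidates, provided the electorate is large and the number of sub-elections is unrestricted. For longer ballots our inequalities remain necessary, but no polynomial-time characterization holds for all $m$ unless $\mathrm P=\mathrm{NP}$.

Several questions remain. We have not tried to optimize the margin $m^4$. The largest number of sub-elections that a two-choice election may require in the limit lies between $m-1$ and $m^2$, and we do not know its order of growth. Finally, our hardness results do not concern a fixed number of candidates. Explicit conditions for four candidates with complete ballots would be useful for empirical work.

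\end{document}
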